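# Exact Asymptotics of Objective Values in Relaxation Methods for Mathematical Programs with Complementarity Constraints and Definable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow and Schwartz proved that a limit of stationary points of the Scholtes relaxation is C-stationary if it satisfies MPEC-MFCQ. We weaken the hypothesis and strengthen the conclusion. MPEC-MFCQ is replaced by finitely many error bounds, a condition strictly weaker than MPEC-CPLD. If the data are also definable in an o-minimal structure (for instance, analytic), then the error in the objective value is $O(\sqrt t)$, where $t$ is the relaxation parameter. The coefficient of $\sqrt t$ is an explicit function of the limiting multipliers and vanishes exactly when they certify M-stationarity. No minimality, nondegeneracy or second-order condition is assumed. Under MPEC-MFCQ, the subproblems may be solved with tolerance $o(\sqrt t)$.

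For definable constraints whose product-free part has a local error bound, the rate holds for all definable objectives if and only if the relaxed feasible sets are locally Lipschitz in $\sqrt t$. We give corresponding expansions for four other schemes, for definable data and under a constraint qualification depending on the scheme. We also prove the conjecture that MPEC-CPLD locally implies CPLD for the Scholtes relaxation.

**Key Words:** Complementarity constraints, Relaxation method, Constraint qualification, Rate of convergence, O-minimal structure

**Mathematics Subject Classification:** 65K05, 90C30, 90C31, 90C33

## 1 Introduction

The subject of this paper is the mathematical program with complementarity constraints (MPEC)

$$\begin{aligned}\min f(x)\quad\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\quad G(x)\ge0,\quad H(x)\ge0,\\ & G_i(x)H_i(x)=0\quad\forall i=1,\dots,l,\end{aligned}\tag{1}$$

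with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$, $G,H:\mathbb R^n\to\mathbb R^l$ and feasible set $X$.

Scholtes [18] proposed to replace the last equations by $G_i(x)H_i(x)\le t$ and to compute stationary points $x^k$ for parameters $t_k\downarrow0$. He showed that a limit $x^*$ is C-stationary under MPEC-LICQ. Hoheisel, Kanzow and Schwartz [10, Theorem 3.1] reduced the assumption to MPEC-MFCQ and compared the method with those of [15, 11, 20, 12].

Two lines of work are closest to ours. The first is qualitative. Kanzow and Schwartz [13] admit inexact stationary points, with tolerances of order at most $t_k$. Ramos [17] and Andreani et al. [3] introduced the cone-continuity conditions MPEC-CCP and AC-regularity, the weakest under which their sequential optimality conditions imply M- and C-stationarity. These results give no rate.

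The second line gives finer information under stronger assumptions. Ralph and Wright [16] estimate errors near strongly stationary minimizers that satisfy second-order conditions. Bouza and Still [6] obtain rates of order $\sqrt t$ for the smoothing $G_iH_i=t$ under regularity assumptions. Lämmel and Shikhman [14] trace nondegenerate C-stationary points under MPEC-LICQ. Wang and Biegler [22] use multipliers as sensitivities of the objective value under LICQ, strict complementarity and second-order sufficiency.

We show that none of these stronger assumptions is needed for a sharp rate when the data are definable. Under a constraint qualification that we call MPEC-CEB, every convergent sequence of stationary points satisfies

$$f(x^k)=f(x^*)-2\sqrt{t_k}\sum_{i:\ \gamma_i<0,\ \nu_i<0}\sqrt{\gamma_i\nu_i}+o(\sqrt{t_k})$$

along each subsequence on which the multipliers converge. Here $\gamma,\nu$ are the limiting multipliers of $G,H$. Taylor's formula does not give this, because $\|x^k-x^*\|$ can be of order $t_k^q$ with arbitrarily small $q>0$.

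In detail, we

- prove C-stationarity under MPEC-CEB and, for definable data, the above expansion (Theorem 3.1);
- decide the conjecture at the end of [10, Section 3] on the inheritance of CPLD and CRCQ (Theorem 3.5, Example 3.6);
- characterize when the rate $\sqrt t$ holds, for definable constraints whose product-free part has an error bound (Theorem 3.8);
- derive expansions for the other four schemes, for definable data and under constraint qualifications no stronger than those in [10] (Theorems 3.9–3.12).

MPEC-CEB and AC-regularity are incomparable, so our qualitative statement complements [3] and does not contain it. The rate, however, is false under AC-regularity. It is also false for general $C^\infty$ data, even under MPEC-LICQ.

Section 2 provides the tools, Section 3 treats the five schemes in turn, and Section 4 concludes.

We write $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$. The norm $\|\cdot\|$ is Euclidean, $\operatorname{supp}(z)$ is the support of a vector, $C^\circ$ is the polar cone of $C$, and $\to_K$ denotes convergence along a subsequence $K$.

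## 2 Preliminaries

### 2.1 Error Bounds for Standard Problems

Let $\Omega=\{x\mid a(x)\le0,\ b(x)=0\}$ with $C^1$ mappings $a,b$. Its tangent and linearized cones at $x$ are denoted by $\mathcal T_\Omega(x)\subseteq\mathcal L_\Omega(x)$. The *Abadie constraint qualification* (ACQ) means that they coincide. By Farkas' lemma, $\mathcal L_\Omega(x)^\circ$ is generated by the active $\nabla a_j(x)$ and the vectors $\pm\nabla b_j(x)$.

A family of active gradients is *positive-linearly dependent* if some nontrivial combination, with nonnegative coefficients for the inequalities, vanishes. MFCQ means that there is no such family. CPLD means that every such family is linearly dependent on a neighborhood. CRCQ means that every family of active gradients has locally constant rank.

The system has a *local error bound* at $x^*\in\Omega$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,\Omega)\le\kappa\max_{i,j}\{0,\ a_i(x),\ |b_j(x)|\}\tag{2}$$

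on an open neighborhood $U$ of $x^*$. For $C^1$ data, CPLD at $x^*$ implies a local error bound at $x^*$: it implies the condition CRSC by [2], and CRSC implies (2) by [9]. The next lemma is standard.

**Lemma 2.1** *Let (2) hold on $U$ and let $x\in\Omega\cap U$. Then ACQ holds at $x$, and every $w\in\mathcal L_\Omega(x)^\circ$ is a nonnegative combination of the above generators with coefficient sum at most $\kappa\|w\|$.*

**Proof.** Let $P$ be the convex hull of $0$ and the generators, with support function $\sigma_P$. At $x+\tau d$, the maximum in (2) equals $\tau\sigma_P(d)+o(\tau)$. Projecting $x+\tau d$ onto $\Omega$ and letting $\tau\downarrow0$, we find $d'\in\mathcal T_\Omega(x)$ with $\|d-d'\|\le\kappa\sigma_P(d)$. Since $\sigma_P$ vanishes on $\mathcal L_\Omega(x)$, ACQ follows. Moreover, $w^Td\le w^T(d-d')\le\kappa\|w\|\sigma_P(d)$ for all $d$, hence $w\in\kappa\|w\|P$. □

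### 2.2 MPEC-tailored Constraint Qualifications and Stationarity Concepts

Fix $x^*\in X$. Let $I_g$ be the set of active indices of $g$. Split $\{1,\dots,l\}$ into $I_{00},I_{0+},I_{+0}$ according to the signs of $(G_i(x^*),H_i(x^*))$, and put

$$J_G:=I_{00}\cup I_{0+},\qquad J_H:=I_{00}\cup I_{+0}.$$

For $y=(\lambda,\mu,\gamma,\nu)$ let

$$L(x,y):=f(x)+\lambda^Tg(x)+\mu^Th(x)-\gamma^TG(x)-\nu^TH(x).$$

The point $x^*$ is *weakly stationary* with multiplier $y$ if $\nabla_xL(x^*,y)=0$, $\lambda\ge0$, and $\lambda,\gamma,\nu$ are supported in $I_g,J_G,J_H$, respectively. It is then

- *C-stationary* if $\gamma_i\nu_i\ge0$ for all $i\in I_{00}$;
- *M-stationary* if $\gamma_i\nu_i\ge0$ and $\gamma_i^-\nu_i^-=0$ for all $i\in I_{00}$;
- *strongly stationary* if $\gamma_i,\nu_i\ge0$ for all $i\in I_{00}$.

As in [10], MPEC-LICQ, -MFCQ, -CRCQ and -CPLD are the standard conditions for the system $g\le0$, $h=0$, $G_i=0$ $(i\in J_G)$, $H_i=0$ $(i\in J_H)$. Each of the first three implies MPEC-CPLD.

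The product-free part of the constraints and its residual are

$$Z:=\{x\mid g(x)\le0,\ h(x)=0,\ G(x)\ge0,\ H(x)\ge0\},$$
$$r(x):=\big\|\big(g(x)^+,h(x),G(x)^-,H(x)^-\big)\big\|_\infty .$$

For $A\subseteq J_G$ and $B\subseteq J_H$, let $Y(A,B)$ be the solution set of

$$g\le0,\quad h=0,\quad G_i\le0\ (i\in A),\quad H_i\le0\ (i\in B),\quad G_i,H_i\ge0\ (i\notin A\cup B).$$

**Definition 2.2** *The* C-type error bound condition *(MPEC-CEB) holds at $x^*$ if there is $\kappa>0$ such that*

$$\operatorname{dist}(x,Y(A,B))\le\kappa\max\{r(x),\ G_i(x)\ (i\in A),\ H_i(x)\ (i\in B)\}\tag{3}$$

*for all $A\subseteq J_G$, $B\subseteq J_H$ and all $x$ near $x^*$.*

For $A=B=\emptyset$, this is the local error bound for $Z$.

**Lemma 2.3** *MPEC-CPLD implies MPEC-CEB.*

**Proof.** A positive-linearly dependent family of active gradients of $Y(A,B)$ at $x^*$ is, up to signs, such a family for the system defining MPEC-CPLD. Hence $Y(A,B)$ satisfies CPLD and has a local error bound. Its residual is at most the maximum in (3). □

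The converse is false.

**Example 2.4** In $\mathbb R^3$, let $(G_1,H_1)=(x_1,x_2)$, $(G_2,H_2)=(x_1(1+x_3),1)$ and $x^*=0$. Replacing $G_2$ by $x_1$ leaves all $Y(A,B)$ unchanged near $0$ and changes the right side of (3) by a bounded factor. The new data are affine, so MPEC-CEB holds.

At $(\tau,0,0)$, however, $(\nabla G_2-\nabla G_1)/\tau=e_3$, and $e_3$ is not in the span of the gradients at $0$. Thus MPEC-CPLD fails. So do AC-regularity and MPEC-CCP, which require outer semicontinuity of the cone of gradient combinations with C- or M-signs.

The following estimates will control the multipliers. A related use of error bounds, for an augmented Lagrangian method, appears in [1].

**Lemma 2.5** *Let MPEC-CEB hold at $x^*$. Then there are $M>0$ and a neighborhood $U$ of $x^*$ such that the following holds for all $x\in Z\cap U$ and $w\in\mathcal L_Z(x)^\circ$, where $I(x):=\{i\mid G_i(x)H_i(x)>0\}$.*

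*(a) If $\xi,\zeta\ge0$ are supported in $J_G\cap I(x)$ and $J_H\cap I(x)$, respectively, then*

$$\|(\xi,\zeta)\|\le M\Big\|w+\sum_i\xi_i\nabla G_i(x)+\sum_i\zeta_i\nabla H_i(x)\Big\|.$$

*(b) If $\delta\ge0$ is supported in $I(x)$, then*

$$\sum_i\delta_i\big(G_i(x)+H_i(x)\big)\le M\Big\|w+\sum_i\delta_i\nabla(G_iH_i)(x)\Big\|.$$

**Proof.** (a) Otherwise there are admissible $x^k\to x^*$, $w^k$ and unit vectors $(\xi^k,\zeta^k)\to(\xi,\zeta)$ with

$$v^k:=w^k+\sum_i\xi^k_i\nabla G_i(x^k)+\sum_i\zeta^k_i\nabla H_i(x^k)\to0 .$$

Put $A:=\operatorname{supp}(\xi)$ and $B:=\operatorname{supp}(\zeta)$. For large $k$ we have $A\cup B\subseteq I(x^k)$, so

$$\rho_k:=\max\{G_i(x^k)\ (i\in A),\ H_i(x^k)\ (i\in B)\}$$

is positive and tends to zero. By (3), there are $z^k\in Y(A,B)$ such that $d^k:=(z^k-x^k)/\rho_k$ has norm at most $\kappa$. For each constraint function $c$, the mean value theorem gives

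$$\nabla c(x^k)^Td^k=\frac{c(z^k)-c(x^k)}{\rho_k}+o(1).\tag{4}$$

The sign constraints with indices in $A\cup B$ are inactive at $x^k$. Hence $z^k$ satisfies every constraint of $Z$ that is active at $x^k$. The sequence $\{w^k\}$ is bounded, so Lemma 2.1 represents it with bounded coefficients. Thus (4) yields $(w^k)^Td^k\le o(1)$.

Applying (4) to the remaining terms, we get

$$(v^k)^Td^k\le-\sum_{i\in A}\xi_i\frac{G_i(x^k)}{\rho_k}-\sum_{i\in B}\zeta_i\frac{H_i(x^k)}{\rho_k}+o(1)\le-\eta+o(1),$$

where $\eta$ is the smallest positive entry of $(\xi,\zeta)$. This contradicts $v^k\to0$.

(b) Apply (a) with $\xi_i=\delta_iH_i(x)$ for $i\in J_G$ and $\zeta_i=\delta_iG_i(x)$ for $i\in J_H$. The omitted coefficients are $\delta_iG_i=\xi_iG_i/H_i$ for $i\in I_{0+}$ and $\delta_iH_i=\zeta_iH_i/G_i$ for $i\in I_{+0}$. These quotients tend to zero as $x\to x^*$. The omitted terms are therefore absorbed after shrinking $U$ and enlarging $M$. □

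### 2.3 Definable Functions

We call finitely many functions *definable near $x^*$* if their restrictions to some ball around $x^*$ are definable in a common o-minimal structure on the real field. Real analytic functions and semialgebraic functions are examples. Derivatives of definable functions are definable, as are sets described by first-order formulas in them.

We use three facts; see [7] for the first two and [19] for the third.

- *Curve selection.* If $\Sigma$ is definable and $z^*\in\operatorname{cl}\Sigma\setminus\Sigma$, there is a continuous definable curve $z$ on some $[0,\bar\tau)$ with $z(0)=z^*$ and $z(\tau)\in\Sigma$ for $\tau>0$.
- *Monotonicity.* After decreasing $\bar\tau$, a definable function on $(0,\bar\tau)$ is $C^1$ and either constant or strictly monotone.
- *Integration.* Every o-minimal structure on the real field is contained in one in which the antiderivatives of its continuous definable functions on intervals are definable.

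The next lemma adapts to Lagrangians the curve selection proof of the Bochnak–Łojasiewicz inequality, cf. [21, Lemma 2.2.8].

**Lemma 2.6** *Let $f,c_1,\dots,c_N$ be $C^1$ and definable near $x^*$, and put $\ell(x,y):=f(x)+y^Tc(x)$. Let $(x^k,y^k,s_k)\to(x^*,y^*,0)$ with $s_k>0$, and let $S:=\operatorname{supp}(y^*)$. If*

$$\nabla_x\ell(x^k,y^k)=O(s_k),\qquad y^k_jc_j(x^k)=\begin{cases}O(s_k),&j\in S,\\ o(s_k),&j\notin S,\end{cases}$$

*then $\ell(x^k,y^k)=f(x^*)+o(s_k)$.*

**Proof.** For $j\in S$ we have $c_j(x^k)=O(s_k)$. In particular, $\ell(x^*,y^*)=f(x^*)$. If the assertion fails, there are $M,\eta>0$ such that infinitely many $(x^k,y^k,s_k)$ satisfy $s>0$ and

$$\|\nabla_x\ell\|\le Ms,\qquad|c_j|\le Ms\ \ (j\in S),\qquad\sum_{j\notin S}|y_jc_j|\le\frac{\eta s}4,\qquad|\ell-f(x^*)|\ge\eta s.$$

Near $x^*$ these conditions describe a definable set. Select a curve $(x(\tau),y(\tau),s(\tau))$ in it that starts at $(x^*,y^*,0)$. We may assume that its components and all $c_j(x(\cdot))$ are monotone, and $C^1$ for $\tau>0$. Then $s$ is increasing.

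For small $\tau$, the maximum of $|c_j(x(\cdot))|$ on $[0,\tau]$ is at most $2|c_j(x(\tau))|$. This follows from monotonicity if $c_j(x^*)=0$ and from continuity otherwise. Integrating $\frac{d}{d\tau}\ell=\nabla_x\ell^Tx'+c^Ty'$ and using the monotonicity of the components, we obtain

$$\begin{aligned}|\ell(x(\tau),y(\tau))-f(x^*)|&\le Ms(\tau)\big(\|x(\tau)-x^*\|_1+\|y(\tau)-y^*\|_1\big)+2\sum_{j\notin S}|y_j(\tau)c_j(x(\tau))|\\&\le\big(o(1)+\eta/2\big)s(\tau).\end{aligned}$$

This contradicts the last of the defining inequalities. □

## 3 Convergence Properties of Relaxation Schemes

All five schemes keep the constraints $g\le0$, $h=0$ and replace each complementarity condition by inequalities in $(G_i,H_i)$. After collecting the coefficients of $\nabla G_i$ and $\nabla H_i$, the KKT equation at a stationary point $x^k$ reads $\nabla_xL(x^k,y^k)=0$. We call $y^k=(\lambda^k,\mu^k,\gamma^k,\nu^k)$ the *collected multiplier*.

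Suppose that the data are definable near $x^*$, that $x^k\to x^*$, $y^k\to_Ky$ and $s_k\downarrow0$, and that the following holds on $K$:

(P) Each product $\gamma_i^kG_i(x^k)$, $\nu_i^kH_i(x^k)$ is $O(s_k)$, and it is $o(s_k)$ if its multiplier tends to zero.

Then Lemma 2.6 with $c=(g,h,-G,-H)$ gives

$$f(x^*)-f(x^k)=-\sum_{i=1}^l\big(\gamma_i^kG_i(x^k)+\nu_i^kH_i(x^k)\big)+o(s_k)\qquad(k\in K).\tag{5}$$

This remains true if $\nabla_xL(x^k,y^k)$, $\lambda_i^kg_i(x^k)$ and $h(x^k)$ are only $o(s_k)$. For each scheme, we therefore bound the multipliers, check (P), and evaluate the sum.

### 3.1 The Global Relaxation Scheme by Scholtes

The relaxed problem is

$$\min f(x)\quad\text{s.t.}\quad x\in Z,\quad G_i(x)H_i(x)\le t\quad\forall i=1,\dots,l,\qquad R^S(t)$$

with feasible set $X^S(t)$. We call $x$ *$\varepsilon$-stationary* if there are $\mu$ and $\lambda,\alpha,\beta,\delta\ge0$ such that, with

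$$\gamma_i:=\alpha_i-\delta_iH_i(x),\qquad\nu_i:=\beta_i-\delta_iG_i(x),$$

each of the following numbers is at most $\varepsilon$ at $x$:

$$\|\nabla_xL\|,\quad r,\quad G_iH_i-t,\quad|\lambda_ig_i|,\quad|\alpha_iG_i|,\quad|\beta_iH_i|,\quad|\delta_i(G_iH_i-t)|.$$

For $\varepsilon=0$ these are the KKT conditions. Admitting multipliers $\ge-\varepsilon$, as in [13], only changes $\varepsilon$ by a locally bounded factor.

Here is our main result.

**Theorem 3.1** *Let $\{t_k\}\downarrow0$, let $x^k$ be $\varepsilon_k$-stationary for $R^S(t_k)$, and let $x^k\to x^*$. Assume that either*

*(i) $\varepsilon_k=0$ for all $k$ and MPEC-CEB holds at $x^*$, or*

*(ii) $\varepsilon_k=o(\sqrt{t_k})$ and MPEC-MFCQ holds at $x^*$.*

*Then the multipliers can be chosen, without changing $\delta^k$, so that $\{y^k\}$ is bounded. For any such choice:*

*(a) Every accumulation point of $\{y^k\}$ is a C-stationarity multiplier of $x^*$.*

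*(b) If the data are definable near $x^*$ and $y^k\to_K(\lambda,\mu,\gamma,\nu)$, then*

$$\frac{f(x^*)-f(x^k)}{\sqrt{t_k}}\to_K2\sum_{i\in I_{00}}\sqrt{\gamma_i^-\nu_i^-}.\tag{6}$$

*(c) If the data are definable near $x^*$, then the whole sequence satisfies $f(x^k)-f(x^*)=O(\sqrt{t_k})$ and*

$$f(x^*)=f(x^k)+2t_k\|\delta^k\|_1+o(\sqrt{t_k}).\tag{7}$$

*If, in addition, $\liminf_k|f(x^k)-f(x^*)|/\sqrt{t_k}=0$, then $x^*$ is M-stationary.*

**Proof.** Clearly $x^*\in X$. Write $s_k:=\sqrt{t_k}$, $G_i^k:=G_i(x^k)$ and $H_i^k:=H_i(x^k)$. By $\varepsilon_k$-stationarity,

$$|\gamma_i^kG_i^k+\delta_i^kt_k|\le2\varepsilon_k,\qquad|\nu_i^kH_i^k+\delta_i^kt_k|\le2\varepsilon_k.\tag{8}$$

In particular, $|\gamma_i^kG_i^k-\nu_i^kH_i^k|\le4\varepsilon_k$. Together with $|\lambda_i^kg_i(x^k)|\le\varepsilon_k$, this gives

$$\nu_i^k=o(1+|\gamma_i^k|)\ \ (i\in I_{0+}),\qquad\gamma_i^k=o(1+|\nu_i^k|)\ \ (i\in I_{+0}),\qquad\lambda_i^k\to0\ \ (i\notin I_g).\tag{9}$$

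We first bound the multipliers. In case (i),

$$-\nabla f(x^k)=w^k+\sum_i\delta_i^k\nabla(G_iH_i)(x^k)\quad\text{with }w^k\in\mathcal L_Z(x^k)^\circ.$$

Lemma 2.5(b) bounds $\delta_i^kG_i^k$ and $\delta_i^kH_i^k$. Hence $\{w^k\}$ is bounded, and Lemma 2.1 provides a bounded choice of $(\lambda^k,\mu^k,\alpha^k,\beta^k)$. Thus $\{y^k\}$ is bounded.

In case (ii), suppose that $\|y^k\|\to\infty$ on a subsequence. Divide $\nabla_xL(x^k,y^k)$ by $\|y^k\|$ and pass to an accumulation point of $y^k/\|y^k\|$. By (9), we obtain a positive-linear dependence excluded by MPEC-MFCQ.

Now let $y^k\to_K(\lambda,\mu,\gamma,\nu)$. By (9), $x^*$ is weakly stationary with this multiplier. We claim that, for every $i$,

$$\gamma_i\nu_i\ge0\qquad\text{and}\qquad\omega_i^k:=\delta_i^ks_k\to_K\sqrt{\gamma_i^-\nu_i^-}.\tag{10}$$

Since $\varepsilon_k=o(s_k)$, (8) reads

$$\gamma_i^kG_i^k/s_k=-\omega_i^k+o(1),\qquad\nu_i^kH_i^k/s_k=-\omega_i^k+o(1).\tag{11}$$

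Consider any subsequence of $K$ on which $\omega_i^k\to\omega\in[0,\infty]$.

*Case 1: $\omega>0$.* Then $|G_i^kH_i^k/t_k-1|\le\varepsilon_k/(\omega_i^ks_k)\to0$. Since $G_i^k,H_i^k\ge-\varepsilon_k$ and $\varepsilon_k^2=o(t_k)$, both factors are eventually positive. By (11), $\gamma_i^k$ and $\nu_i^k$ are eventually negative. Multiplying the two relations in (11) gives $\gamma_i^k\nu_i^k\to\omega^2$. Hence $\omega$ is finite, $\gamma_i,\nu_i<0$, and $\omega^2=\gamma_i^-\nu_i^-$.

*Case 2: $\omega=0$.* If $\gamma_i\nu_i\ne0$, then (11) gives $G_i^k,H_i^k=o(s_k)$. Hence $\delta_i^kG_i^k\to0$ and $\delta_i^kH_i^k\to0$, so that $\gamma_i=\lim\alpha_i^k\ge0$ and $\nu_i=\lim\beta_i^k\ge0$. Whether or not $\gamma_i\nu_i$ vanishes, we thus have $\gamma_i\nu_i\ge0$ and $\gamma_i^-\nu_i^-=0=\omega^2$.

This proves (10), and with it (a).

Relations (10) and (11) also imply (P). For definable data, (5) therefore gives

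$$f(x^*)-f(x^k)=2s_k\sum_i\omega_i^k+o(s_k)\qquad(k\in K).$$

This is (7) on $K$. It also yields (6), because $\gamma_i\nu_i=0$ for $i\notin I_{00}$. Every subsequence contains a further one on which $\{y^k\}$ converges, so both estimates in (c) hold for the whole sequence.

Finally, if the lower limit in (c) is zero, we can choose $K$ so that the limit in (6) is zero. Then $\gamma_i^-\nu_i^-=0$ for all $i\in I_{00}$, and $x^*$ is M-stationary. □

Part (a) contains [10, Theorem 3.1]. Part (c) shows that the computable correction $2t_k\|\delta^k\|_1$ removes the leading error. It also gives a test for M-stationarity that uses only function values, whereas the test in [18] uses MPEC-LICQ and second derivatives.

The next three examples delimit the theorem. In each of them, $x^*=0$.

**Example 3.2** Let $\psi(0)=\psi'(0)=0$ and consider

$$\min\ \psi(x_3)-(1+x_3)(x_1+x_2)\quad\text{s.t.}\quad x_1,x_2\ge0,\ x_1x_2=0.$$

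MPEC-LICQ holds. If $z>0$ and $\psi'(z)=2\sqrt t$, then $x=(\sqrt t,\sqrt t,z)$ is stationary for $R^S(t)$, with $\gamma=\nu=-(1+z)$ and

$$f(0)-f(x)=2(1+z)\sqrt t-\psi(z).$$

For $\psi'(z)=z^N$ this equals $2\sqrt t+o(\sqrt t)$, although $\|x\|$ is of order $t^{1/(2N)}$. So the rate is attained, and the iterates have no universal Hölder rate.

Now take the $C^\infty$ function with $\psi'(z)=e^{-1/z^2}\sin^2(1/z)+e^{-1/z^4}$. For $z_k=1/(k\pi)$ we get $t_k=\frac14e^{-2(k\pi)^4}$, whereas

$$\psi(z_k)\ge\int_{k\pi}^{(k+1)\pi}u^{-2}e^{-u^2}\sin^2u\,du\ge e^{-ck^2}$$

for some $c>0$. Hence $|f(x^k)-f(0)|/t_k^q\to\infty$ for every $q>0$. Smoothness cannot replace definability.

**Example 3.3** Let $n=1$, $f=-x$, $G=x$ and $H=x^{N-1}$ with $N\ge3$. The gradient combinations at $0$ with $\nu=0$ already fill $\mathbb R$, so AC-regularity and MPEC-CCP hold. The point $t^{1/N}$ is stationary for $R^S(t)$ and has objective error $t^{1/N}$. Thus these conditions imply neither the rate nor MPEC-CEB.

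**Example 3.4** Let $f=-x_3$, $g=x_3^2-x_1-x_2$, $G=x_1$ and $H=x_2$. Both branches of $X$ satisfy MFCQ, so MPEC-ACQ holds. Three of the four systems $Y(A,B)$ also satisfy MFCQ, the exception being $A=B=\{1\}$. Nevertheless, the stationary points $(\sqrt t,\sqrt t,(4t)^{1/4})$ converge to a point that is not even weakly stationary.

We turn to the existence of multipliers at local minimizers of $R^S(t)$. For $x\in X^S(t)$, call $(v,\delta)$ a *normal pair* at $(x,t)$ if

$$v=w+\sum_i\delta_i\nabla(G_iH_i)(x),\qquad w\in\mathcal L_Z(x)^\circ,\qquad\delta\ge0,\qquad\delta_i\big(G_i(x)H_i(x)-t\big)=0\ \ \forall i.$$

Thus $x$ is stationary if and only if $(-\nabla f(x),\delta)$ is a normal pair for some $\delta$.

**Theorem 3.5** *Let MPEC-CEB (MPEC-CPLD) hold at $x^*\in X$. Then there is a neighborhood $U$ of $x^*$ such that, for every $t>0$, standard ACQ (CPLD) for $R^S(t)$ holds at all $x\in X^S(t)\cap U$.*

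**Proof.** Choose an open $U$ on which Lemma 2.1 (for $Z$) and Lemma 2.5 apply, and let $x\in X^S(t)\cap U$. If no product constraint is active, ACQ follows from Lemma 2.1. Otherwise, Lemma 2.5(b) shows that the polyhedron

$$C:=\mathcal L_Z(x)^\circ+\operatorname{conv}\{\nabla(G_iH_i)(x)\mid G_i(x)H_i(x)=t\}$$

does not contain $0$. Let $\bar v$ be its element of least norm and put $\bar d:=-\bar v/\|\bar v\|$. Then $v^T\bar d\le-\|\bar v\|$ on $C$, and consequently

$$\bar d\in\mathcal L_Z(x)=\mathcal T_Z(x),\qquad\nabla(G_iH_i)(x)^T\bar d\le-\|\bar v\|\quad\text{for all active products}.\tag{12}$$

For $d\in\mathcal L_{X^S(t)}(x)$ and $\eta>0$, the vector $d+\eta\bar d$ is tangent to $Z$ and is a strict descent direction for the active products. Hence it is tangent to $X^S(t)$. Letting $\eta\downarrow0$ proves ACQ.

Now assume MPEC-CPLD, so that $Z$ satisfies CPLD at $x^*$. Shrink $U$ so that:

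- constraints of $Z$ that are inactive at $x^*$ are inactive on $U$;
- families of active gradients of $Z$ that are positive-linearly independent at $x^*$ remain so on $U$;
- all other such families are linearly dependent throughout $U$.

Take a positive-linearly dependent family of active gradients of $R^S(t)$ at $x$. By Lemma 2.5(b), the product constraints have zero coefficients in the vanishing combination. The members belonging to $Z$ are therefore positive-linearly dependent at $x$, hence also at $x^*$. So they, and with them the whole family, are linearly dependent throughout $U$. □

It is conjectured in [10] that MPEC-CPLD and MPEC-CRCQ pass to the relaxations of both Scholtes and Lin–Fukushima. Theorem 3.5 proves one of these four implications. The other three fail for affine data, which always satisfy MPEC-CRCQ.

**Example 3.6** Let $(G_1,H_1)=(x_1,x_2)$ and $G_2=H_2=(x_1+x_2)/2$. At $(\sqrt t,\sqrt t)$, both product constraints of $R^S(t)$ are active and have equal gradients. These gradients are independent at nearby points with $x_1\ne x_2$, so CRCQ fails.

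Next let $(G,H)=(x_1,x_2)$ and $g=x_1+x_2$. In the Lin–Fukushima relaxation (Section 3.2), the constraints $g\le0$ and $t^2-(x_1+t)(x_2+t)\le0$ are active at $0$, with gradients $(1,1)^T$ and $-t(1,1)^T$. These become independent for $x_1\ne x_2$, so CPLD and CRCQ fail.

To determine exactly when the rate holds, we relate values and multipliers without any constraint qualification. Let $x(t)\in X^S(t)$ be differentiable on an open interval. An inequality constraint that is active at some $t$ has a maximum there along the curve, so its derivative vanishes. This gives the classical envelope identity

$$v^Tx'(t)=\|\delta\|_1\quad\text{for every normal pair }(v,\delta)\text{ at }(x(t),t).\tag{13}$$

For multiplier formulas for optimal values of definable programs, see [5]. We apply (13) to arbitrary stationary points.

**Theorem 3.7** *Let $\{t_k\}\downarrow0$, let $x^k\to x^*$ be stationary for $R^S(t_k)$ with any product multipliers $\delta^k$, and let the data be definable near $x^*$. Then $f(x^k)\le f(x^*)$ for large $k$, and for every rational $q>0$,*

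$$f(x^*)-f(x^k)=O(t_k^q)\iff\|\delta^k\|_1=O(t_k^{q-1}).$$

*If this holds with $q=1$ and $Z$ has a local error bound at $x^*$, then $x^*$ is strongly stationary.*

**Proof.** Put $e:=f(x^*)-f(x)$ and fix $M>0$. Consider the three definable sets of pairs $(x,t)$, with $x$ near $x^*$ and $t>0$, such that $x$ is stationary for $R^S(t)$ with some $\delta$ satisfying, respectively,

1. $e<0$;
2. $\|\delta\|_1\le qMt^{q-1}$ and $e>Mt^q$;
3. $\|\delta\|_1>qMt^{q-1}$ and $e\le Mt^q$.

Suppose that one of them contains infinitely many $(x^k,t_k)$. Then it contains a definable curve starting at $(x^*,0)$. By monotonicity, we can parametrize the curve by $t$ and assume it is $C^1$ for $t>0$. Along it, $e(0)=0$ and $e'(t)=\|\delta\|_1$ by (13). Integration gives a contradiction in each case. Since $M$ was arbitrary, the first two assertions follow.

For $q=1$, the sequence $\{\delta^k\}$ is bounded. Lemma 2.1 then provides bounded $(\lambda^k,\mu^k,\alpha^k,\beta^k)$. Any accumulation point yields weak stationarity with $\gamma_i=\alpha_i\ge0$ and $\nu_i=\beta_i\ge0$ on $I_{00}$. □

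**Theorem 3.8** *Let $g,h,G,H$ be definable near $x^*\in X$, and let $Z$ have a local error bound at $x^*$. Then the following are equivalent.*

*(a) For every $C^1$ function $f$ such that $f,g,h,G,H$ are definable near $x^*$, all $\{t_k\}\downarrow0$, and all stationary points $x^k\to x^*$ of $R^S(t_k)$, one has $f(x^k)-f(x^*)=O(\sqrt{t_k})$.*

*(b) There are $\kappa>0$ and a neighborhood $U$ of $x^*$ such that $2\sqrt t\,\|\delta\|_1\le\kappa\|v\|$ for every normal pair $(v,\delta)$ at any $(x,t)$ with $x\in U$ and $t>0$.*

*(c) There are $\kappa>0$ and a neighborhood $U$ of $x^*$ such that*

$$\operatorname{dist}(x,X^S(t'))\le\kappa\big(\sqrt t-\sqrt{t'}\big)\qquad\text{for all }0\le t'\le t,\ x\in X^S(t)\cap U.$$

The equivalence of (b) and (c) is an instance of the slope criterion for error bounds [4]. Proving necessity by constructing an objective function follows an idea of Gould and Tolle [8].

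**Proof.** (b)⇒(a) is Theorem 3.7 with $q=\frac12$.

(c)⇒(b). Let $z(t')$ be a projection of $x$ onto $X^S(t')$. Let $d$ be an accumulation point of $(z(t')-x)/(\sqrt t-\sqrt{t'})$ as $t'\uparrow t$. Then $\|d\|\le\kappa$, $d\in\mathcal L_Z(x)$, and $\nabla(G_iH_i)(x)^Td\le-2\sqrt t$ for all active products. Hence $2\sqrt t\,\|\delta\|_1\le-v^Td\le\kappa\|v\|$.

(b)⇒(c). We may assume that Lemma 2.1 applies to $Z$ on $U$. Put $\varphi:=(\max_iG_iH_i)^{1/2}$ on $Z$. Given $x\in Z$ with $\varphi(x)>\sqrt{t'}$, let $z$ minimize

$$\big(\varphi(\cdot)-\sqrt{t'}\big)^++\frac1{2\kappa}\|\cdot-x\|$$

over $Z$. Then $\|z-x\|\le2\kappa(\varphi(x)-\sqrt{t'})$, so $z\in U$ whenever $x$ is close enough to $x^*$.

Suppose that $\varphi(z)>\sqrt{t'}$. At $(z,\varphi(z)^2)$, condition (b) shows that the vector $\bar v$ from the proof of Theorem 3.5 has norm at least $2\varphi(z)/\kappa$. By (12), there is a unit vector $\bar d\in\mathcal T_Z(z)$ with $\varphi'(z;\bar d)\le-1/\kappa$. This contradicts the minimality of $z$. Hence $z\in X^S(t')$, and (c) holds with constant $2\kappa$.

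(a)⇒(b). Suppose that (b) fails, and assume $x^*=0$. Consider the definable set of all $(x,t,u,\eta)$ with $x$ near $0$, $t>0$, $\|u\|=1$ and $\eta\ge0$, such that $(\eta u,\delta)$ is a normal pair at $(x,t)$ for some $\delta$ with $2\sqrt t\,\|\delta\|_1=1$.

This set contains a sequence with $x\to0$ and $\eta\to0$. Since some product is active, also $t\to0$. Select a curve in the set that starts at a point $(0,0,u^*,0)$, and parametrize it by $t$. By (13), $\eta\,u^Tx'=1/(2\sqrt t)$, so $\eta>0$ and $x'\ne0$.

After permuting and reflecting coordinates, we have $x_1=\|x\|_\infty>0$ on an initial part of the curve. Reparametrize it by $\tau=x_1$. Then $x'(\tau)$ is bounded near $0$, because its components are monotone and $\|x(\tau)\|_\infty=\tau$.

Put $b(\tau):=u(\tau)-u^*$. Each component of $\tau b'(\tau)$ has a limit in $[-\infty,\infty]$ as $\tau\downarrow0$. This limit is zero, since otherwise $b$ would be unbounded. Define

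$$W(\tau):=\int_0^\tau b(\sigma)^Tx'(\sigma)\,d\sigma,\qquad D(z):=z-x(z_1),\qquad\chi(a):=\big((1-a)^+\big)^2.$$

For $z$ near $0$, set $f(z):=-(u^*)^Tz$ if $z_1\le0$, and

$$f(z):=-(u^*)^Tz-\chi\Big(\frac{\|D(z)\|^2}{z_1^2}\Big)\big[W(z_1)+b(z_1)^TD(z)\big]\qquad\text{if }z_1>0.$$

By the integration property, $f,g,h,G,H$ are definable near $0$.

The second term of $f$ vanishes outside the region $\|D(z)\|\le z_1$, whose closure meets $\{z_1=0\}$ only at $0$. In this region, as $z_1\downarrow0$:

- the bracket is $o(z_1)$;
- its gradient $b(z_1)+\big(b'(z_1)^TD(z)\big)e_1$ tends to zero;
- the gradient of the cutoff factor is $O(1/z_1)$.

Hence $f$ is $C^1$ near $0$, and a further cutoff extends it to $\mathbb R^n$. On the curve we have $D=0$ and thus $\nabla f(x(\tau))=-u(\tau)$.

So $x(\tau)$ is stationary for $R^S(t(\tau))$ with multiplier $\tilde\delta=\delta/\eta$, and $\sqrt t\,\|\tilde\delta\|_1=1/(2\eta)\to\infty$. By Theorem 3.7, (a) fails. □

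### 3.2 The Relaxation Scheme by Lin and Fukushima

The problem $R^{LF}(t)$ from [15] replaces each complementarity condition by

$$G_iH_i\le t^2,\qquad(G_i+t)(H_i+t)\ge t^2.$$

In the remaining proofs, we omit $i$, $k$ and the argument $x^k$ when discussing a single pair. We always use (5) with $s_k=t_k$.

**Theorem 3.9** *Let $\{t_k\}\downarrow0$ and let $x^k\to x^*$ be stationary for $R^{LF}(t_k)$. Assume that MPEC-MFCQ holds at $x^*$ and that the data are definable near $x^*$. Then $\{y^k\}$ is bounded, and $y^k\to_K(\lambda,\mu,\gamma,\nu)$ implies*

$$\frac{f(x^*)-f(x^k)}{t_k}\to_K\sum_{i=1}^l\Big[2\sqrt{\gamma_i^-\nu_i^-}+\Big(\sqrt{\gamma_i^+}-\sqrt{\nu_i^+}\Big)^2\Big].$$

**Proof.** The two constraints imply $G+H\ge-t$, and therefore $G+t>0$ and $H+t>0$.

If the first is active, then $G,H>0$ and the second is inactive. In this case $(\gamma,\nu)=-\delta(H,G)$ with $\delta\ge0$, so

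$$\gamma G=\nu H=-t\sqrt{\gamma\nu}.$$

If the second is active, then $(\gamma,\nu)=\eta(H+t,G+t)$ with $\eta\ge0$, so

$$\gamma G=t(\sqrt{\gamma\nu}-\gamma),\qquad\nu H=t(\sqrt{\gamma\nu}-\nu).$$

If neither is active, $\gamma=\nu=0$.

The expressions for $(\gamma,\nu)$ give (9). Hence $\{y^k\}$ is bounded, as in case (ii) of Theorem 3.1. The expressions for the products give (P), and (5) yields the limit. □

### 3.3 The Relaxation Scheme by Kadrani et al.

The problem $R^{KDB}(t)$ from [11] uses

$$G_i\ge-t,\qquad H_i\ge-t,\qquad(G_i-t)(H_i-t)\le0.$$

Under MPEC-CPLD, its limits are M-stationary by [10, Theorem 3.5]. We add the expansion.

**Theorem 3.10** *Let $\{t_k\}\downarrow0$ and let $x^k\to x^*$ be stationary for $R^{KDB}(t_k)$. Assume that MPEC-CPLD holds at $x^*$ and that the data are definable near $x^*$. Then $\{y^k\}$ can be chosen bounded. If $y^k\to_K(\lambda,\mu,\gamma,\nu)$ and $G_i(x^k),H_i(x^k)$ have constant signs $\sigma_i,\sigma_i'$ on $K$, then*

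$$\frac{f(x^*)-f(x^k)}{t_k}\to_K-\sum_{i=1}^l(\sigma_i\gamma_i+\sigma_i'\nu_i).$$

**Proof.** The gradient of an active relaxed constraint is zero, a multiple of $\nabla G$ with $|G|=t$, or a multiple of $\nabla H$ with $|H|=t$. For large $k$, the vectors $\gamma^k,\nu^k$ are therefore supported in $J_G,J_H$.

As in [10], use Carathéodory's lemma to choose multipliers whose support consists of linearly independent gradients. If $\{y^k\}$ were unbounded, normalization would give a subfamily that is positive-linearly dependent at $x^*$ but independent at infinitely many $x^k$. This contradicts MPEC-CPLD.

Finally, $\gamma G=t\sigma\gamma$ and $\nu H=t\sigma'\nu$. So (P) holds, and (5) gives the limit. □

Here MPEC-CEB would not suffice. In Example 2.4 with $f=-x_3$ and $0<t<1$, the point $(t,0,0)$ is stationary for $R^{KDB}(t)$, with product multipliers $1/t^2$ and $1/(t(1-t))$. Its limit is not weakly stationary.

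### 3.4 The Local Relaxation Scheme by Steffensen and Ulbrich

Let $\theta\in C^2[-1,1]$ satisfy $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$, $\theta''(\pm1)=0$ and $\theta''>0$ on $(-1,1)$. Extend it by $\theta(z)=|z|$ for $|z|>1$. The problem $R^{SU}(t)$ from [20] uses

$$G_i\ge0,\qquad H_i\ge0,\qquad G_i+H_i-t\,\theta\big((G_i-H_i)/t\big)\le0.$$

The function $\theta$ need not be definable. Put

$$\pi_\theta(a,b):=\tfrac12\min_{|u|\le1}\big[a^-(\theta(u)+u)+b^-(\theta(u)-u)\big].$$

This function is continuous. Since $\theta(u)>|u|$ on $(-1,1)$, it vanishes exactly when $a^-b^-=0$.

**Theorem 3.11** *Let $\{t_k\}\downarrow0$ and let $x^k\to x^*$ be stationary for $R^{SU}(t_k)$. Assume that MPEC-CPLD holds at $x^*$ and that the data are definable near $x^*$. Then $\{y^k\}$ can be chosen bounded, and $y^k\to_K(\lambda,\mu,\gamma,\nu)$ implies*

$$\frac{f(x^*)-f(x^k)}{t_k}\to_K\sum_{i=1}^l\pi_\theta(\gamma_i,\nu_i).$$

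**Proof.** Each pair falls into one of three cases.

*Case 1: the third constraint is inactive.* Then $\gamma,\nu\ge0$ and $\gamma G=\nu H=0$.

*Case 2: it is active and $|G-H|\ge t$.* Up to symmetry, $G=0$ and $H\ge t$. The active gradients are $-\nabla G$ and $2\nabla G$, so they act like the equation $G=0$. In particular, $\nu=0$ and $\gamma G=0$.

*Case 3: it is active and $z:=(G-H)/t\in(-1,1)$.* Then, with $\delta\ge0$,

$$(G,H)=\tfrac t2\big(\theta(z)+z,\ \theta(z)-z\big)\in(0,t]^2,\qquad(\gamma,\nu)=-\delta\big(1-\theta'(z),\ 1+\theta'(z)\big).$$

The convex function in brackets in the definition of $\pi_\theta(\gamma,\nu)$ has derivative $2\delta(\theta'(u)-\theta'(z))$. It is therefore minimal at $u=z$.

In all cases,

$$|\gamma G|\le t|\gamma|,\qquad|\nu H|\le t|\nu|,\qquad\gamma G+\nu H=-t\,\pi_\theta(\gamma,\nu).$$

By (5), only boundedness remains to be shown.

Discarding finitely many terms, split the sequence into finitely many infinite subsequences on which the cases, and the vanishing function in Case 2, are fixed. On each of them, replace the pairs of Case 2 by the corresponding equations. The resulting MPEC still satisfies MPEC-CPLD at $x^*$, and the indices of Case 3 belong to $I_{00}$. Lemmas 2.3 and 2.5(a), applied to this MPEC, bound the multipliers of Case 3. Lemma 2.1 gives a bounded choice of the others. □

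### 3.5 The Relaxation Scheme by Kanzow and Schwartz

The problem $R^{KS}(t)$ from [12] uses

$$G_i\ge0,\qquad H_i\ge0,\qquad\phi(G_i-t,H_i-t)\le0,$$

where $\phi(a,b)=ab$ for $a+b\ge0$ and $\phi(a,b)=-\frac12(a^2+b^2)$ otherwise.

**Theorem 3.12** *Let $\{t_k\}\downarrow0$, let $x^k\to x^*$ be stationary for $R^{KS}(t_k)$, and let MPEC-CEB hold at $x^*$. Then $\{y^k\}$ can be chosen bounded, and $x^*$ is M-stationary. If the data are definable near $x^*$, then $y^k\to_K(\lambda,\mu,\gamma,\nu)$ implies*

$$\frac{f(x^*)-f(x^k)}{t_k}\to_K\sum_{i=1}^l(\gamma_i^-+\nu_i^-).$$

**Proof.** The function $\phi$ vanishes exactly where $a,b\ge0$ and $ab=0$, and its gradient there is $(b,a)^T$. Hence $\gamma>0$ forces $G=0$, while $\gamma<0$ forces $G=t<H$ and $\nu=0$. The same holds with the roles exchanged.

For large $k$, the vectors $\gamma^k,\nu^k$ are thus supported in $J_G,J_H$. Lemma 2.5(a) bounds $\xi=(\gamma^k)^-$ and $\zeta=(\nu^k)^-$, and Lemma 2.1 gives a bounded choice of the other multipliers. In any accumulation point, a negative multiplier has a zero partner. This is M-stationarity.

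Finally, $\gamma G=-t\gamma^-$ and $\nu H=-t\nu^-$. So (P) holds, and (5) gives the limit. □

Table 1 collects the expansions.

| Relaxation | Assumption | $s_k$ | Contribution of pair $i$ to $\lim\,(f(x^*)-f(x^k))/s_k$ |
|---|---|---|---|
| Scholtes | MPEC-CEB | $\sqrt{t_k}$ | $2\sqrt{\gamma_i^-\nu_i^-}$ |
| Lin–Fukushima | MPEC-MFCQ | $t_k$ | $2\sqrt{\gamma_i^-\nu_i^-}+\big(\sqrt{\gamma_i^+}-\sqrt{\nu_i^+}\big)^2$ |
| Kadrani et al. | MPEC-CPLD | $t_k$ | $-\sigma_i\gamma_i-\sigma_i'\nu_i$ |
| Steffensen–Ulbrich | MPEC-CPLD | $t_k$ | $\pi_\theta(\gamma_i,\nu_i)$ |
| Kanzow–Schwartz | MPEC-CEB | $t_k$ | $\gamma_i^-+\nu_i^-$ |

Table 1: Leading objective errors along subsequences, for definable data

The first, second and last rows are directly comparable, since in each the relaxed boundary passes through $(s_k,s_k)$. For equal limiting multipliers, the Scholtes coefficient is the smallest of the three. It vanishes at every M-stationarity multiplier, whereas the Kanzow–Schwartz coefficient vanishes only if $\gamma,\nu\ge0$ for all pairs, biactive or not. This is consistent with the good performance of the Scholtes scheme reported in [10], although the table says nothing about which limit point a method selects.

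## 4 Final Remarks

We have extended the convergence theorem of [10] for the Scholtes relaxation from MPEC-MFCQ to MPEC-CEB. For definable data, we have added an exact leading term for the objective error, which measures how far the limiting multipliers are from certifying M-stationarity. The examples show that the order is attained, that smoothness cannot replace definability, and that AC-regularity cannot replace MPEC-CEB.

Two questions remain open here. Theorem 3.8 characterizes the rate, but not the constraint systems for which the full expansion (6) holds. We also do not know whether the rate in Theorem 3.9 persists under MPEC-CPLD.
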